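# Minimax estimation of the Lévy density near the origin, from Lévy processes to Itô semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a Lévy density on $\{\varepsilon<|x|<\overline A\}$ in $L_p$ loss, $1\le p<\infty$, from $n$ increments of length $\Delta$. Only the jumps falling in this set need a constant compensator. The other characteristics may be random, with activity index at most $\alpha\in(0,2]$ and oscillation at most $\eta$ over one sampling interval. Lévy processes correspond to $\eta=0$. Assume Besov regularity $s>1/p$ at every scale and $\delta:=\Delta\varepsilon^{-\alpha}\le1$, and let
$$h_*=(n\delta)^{-\frac1{2s+1}}\vee n^{-\frac1{2s+\alpha+2-2/p}}\vee(\eta\delta)^{\frac1{s+\alpha+1-1/p}}.$$
We prove that the minimax risk has order $\varepsilon^{1/p-1-\alpha}(1\wedge h_*)^s$, uniformly in $(n,\Delta,\varepsilon,\eta)$, provided $h_*\ge\delta^{(1-\tau)/\alpha}$ for a fixed $\tau\in(0,1)$. The proviso can be dropped when the oscillation is unrestricted. In the remaining cases we find the exponent of the risk when $n$ is polynomial in $1/\delta$. We also construct an estimator that adapts to $s$ given the other parameters, at the cost of a logarithm in the middle term, and show that adaptation to both $s$ and $\eta$ is impossible.

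**Keywords.** Density estimation, Infinite variation, Itô semimartingales, Lévy processes, Minimax rates.
**AMS Classification.** 60G51, 62C20, 62G07, 62M99.

## 1 Introduction

Models with jumps are used in finance, insurance and physics, and their Lévy density $f$ describes how often jumps of each size occur. When the activity is infinite, $f$ is unbounded near the origin, which is also where discrete observations separate jumps least well. It is natural to ask how accurately $f$ can be recovered on a set that approaches the origin.

For Lévy processes and a fixed estimation set, two families of methods are available.

- Spectral methods invert the Lévy–Khintchine formula, see [4]. Kato and Kurisu [17] treat the supremum norm with bandwidths down to $\Delta^{1/2}$, assuming a fourth moment and global smoothness of $x^2f(x)$.
- Direct methods smooth the empirical law of the increments, see [11]. For compound Poisson processes their bias is reduced by convolution corrections in [3, 6].

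Direct methods have also been applied to the Lévy kernel of a Markov process [23] and to distribution functions of the Lévy measure of a semimartingale [1, 15]. The law of the sum of the small jumps, a different target, is estimated in [7].

The closest work is that of Duval and Mariucci [8]. Their Theorem 4 bounds the $L_p$ risk of a wavelet estimator on a bounded set $A(\varepsilon)$, for a pure jump Lévy process, with $\varepsilon$ allowed to vanish. The bound involves an unevaluated tail probability $v_\Delta(\varepsilon)$ of the small jumps, and they leave open both optimality and the choice of the resolution. The revised version [9] reaches the rate $(n\Delta)^{-s/(2s+1)}$ for fixed $\varepsilon$, under conditions such as $n\Delta^2\le1$, and also considers slowly vanishing $\varepsilon$.

We improve this theorem in three ways, under the activity and regularity assumptions of Section 2.

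- **The model.** Increments need not be independent or identically distributed. A Brownian part is allowed, and for $p>1$ the estimation set may be unbounded.
- **The rate.** Theorem 1 is explicit in $n,\Delta,\varepsilon$ and in the oscillation $\eta$ of the characteristics. Theorem 2 matches it up to constants when $\delta\le1$ and $h_*\ge\delta^{(1-\tau)/\alpha}$. Two terms appear beside the classical one. One of them is present even for Lévy processes when $p>2$.
- **The resolution.** Theorem 3 selects it from the data when the parameters other than the smoothness are known.

Our estimator combines increments over $1,\dots,K$ steps, with the weights used for diffusions by Stanton [21] and Fan and Zhang [10]. It is linear, so the cancellation of its bias survives conditioning on the past. For the lower bound in $\eta$ we construct a semimartingale that has exactly the law of a different Lévy process at the sampling times. Matching marginal laws through a forward equation goes back to Gyöngy [14]. Jumps that react to the state and restart at each sampling time were used by Y. Liu [19] for volatility functionals, in the semimartingale setting of Jacod and Reiß [16]. The obstruction to adaptation is analogous to the one found by H. Liu and Gao [18] for contaminated samples.

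Section 2 introduces the model. Section 3 studies one interval of jump sizes, and Section 4 states and discusses the results on $A(\varepsilon)$. Section 5 contains the main proofs and Section 6 those of the lemmas.

## 2 Notations and preliminaries

**Activity.** Let $\theta=(b,c,F)$ be a Lévy triplet for the truncation $x\mathbb 1_{|x|\le1}$, or a difference of two triplets. For $r>0$ let $b(r)=b+\int x(\mathbb 1_{|x|\le r}-\mathbb 1_{|x|\le1})F(dx)$. Following Pruitt [20], set
$$\Lambda_\theta(r)=\frac{|b(r)|}r+\frac{|c|}{r^2}+\int\Big(1\wedge\frac{x^2}{r^2}\Big)|F|(dx),\qquad \|\theta\|_\alpha=\sup_{0<r\le1}r^\alpha\Lambda_\theta(r).$$
Every triplet has $\|\theta\|_2<\infty$. The associated generator is
$$\mathcal A^\theta G(z)=bG'(z)+\tfrac c2G''(z)+\int\big(G(z+y)-G(z)-yG'(z)\mathbb 1_{|y|\le1}\big)F(dy).$$
Moving the truncation to $r$ and using Taylor's formula gives
$$\|\mathcal A^\theta G\|_\infty\le2\Lambda_\theta(r)\max_{k\le2}r^k\|G^{(k)}\|_\infty.\tag{1}$$

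**Regularity.** Fix $1\le p<\infty$, $1\le q\le\infty$, an integer $m$ and $s\in(1/p,m)$. For a function $\varphi$ on $(1,2)$ with $m$-th modulus of smoothness $\omega_m$, put
$$\|\varphi\|_{B^s_{p,q}}=\|\varphi\|_p+\|t^{-s}\omega_m(\varphi,t)_p\|_{L_q((0,1),dt/t)}.$$

**The model.** Let $A(\varepsilon)=\{\varepsilon<|x|<\overline A\}$ with $0<\varepsilon\le1/2$ and $\overline A\in[1,\infty]$. If $p=1$ we require $\overline A<\infty$. Fix $\alpha\in(0,2]$ and $L,\mathfrak M>0$, and let $\eta\in[0,2L]$. Write $\bar r=r\wedge1$.

The class $\mathcal C(s,\eta)$ consists of the Itô semimartingales $X$ with $X_0=0$ whose predictable differential characteristics $\theta_t=(b_t,c_t,F_t)$ satisfy the following conditions, for all times and sample points.

- **(A1)** $F_t(dx)=f(x)dx$ on $A(\varepsilon)$, with $f$ deterministic.
- **(A2)** $\|\theta_t\|_\alpha\le L$, and $\|\theta_t-\theta_u\|_\alpha\le\eta$ whenever $|t-u|\le\Delta$.
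- **(A3)** For every real $r\in[\varepsilon,\overline A/2]$, the functions $f_{\pm r}(y)=r\,\bar r^{\alpha}f(\pm ry)$, $y\in(1,2)$, satisfy $\|f_{\pm r}\|_\infty+\|f_{\pm r}\|_{B^s_{p,q}}\le\mathfrak M$.

For $\eta=2L$ the oscillation is unrestricted. As in [8], no smoothness is assumed outside $A(\varepsilon)$. For fixed $\varepsilon$ and finite $\overline A$, every process covered by [8, Theorem 4] belongs to $\mathcal C(s,0)$ with $\alpha=2$ and suitable $L,\mathfrak M$. As $\varepsilon\to0$, (A3) lets $f$ grow like $|x|^{-1-\alpha}$.

We observe $X_\Delta,\dots,X_{n\Delta}$ and write $T=n\Delta$. The risk and the minimax risk are
$$\ell_{p,\varepsilon}(\widehat f,f)=\Big(\mathbb E\int_{A(\varepsilon)}|\widehat f-f|^p\Big)^{1/p},\qquad\mathcal R=\inf_{\widehat f}\sup_{\mathcal C(s,\eta)}\ell_{p,\varepsilon}(\widehat f,f).$$
Generic positive constants $c,C$ may depend on the fixed parameters, but never on $n,\Delta,\varepsilon,\eta$. The same holds for the constants implicit in $\asymp$.

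## 3 Main results

### 3.1 Estimation strategy

Fix $\tau\in(0,1)$ and $K=\lceil(m+\alpha+1)/(\alpha\tau)\rceil$.

**1. Rescaling.** For $r\in[\varepsilon,\overline A/2]$, the process $Y_t=\pm X_{\bar r^\alpha t}/r$ is observed at step $\delta_r=\Delta\bar r^{-\alpha}$. The change of scale turns $\Lambda_\theta(\rho)$ into $\bar r^\alpha\Lambda_\theta(r\rho)$, and $\Lambda_\theta(R)\le2\Lambda_\theta(1)$ for $R\ge1$. Hence, with $\varphi=f_{\pm r}$ and $\delta=\delta_r$, the characteristics of $Y$ satisfy
$$F_t(dy)=\varphi(y)dy\text{ on }(1,2),\quad\varphi\le\mathfrak M,\quad\|\theta_t\|_\alpha\le2L,\quad\|\theta_t-\theta_u\|_\alpha\le2\eta\ \text{ for }|t-u|\le\delta.\tag{2}$$
In the rest of this section, $\delta$ is the sampling step of $Y$ and $\|\cdot\|_p$ is the norm of $L_p(1,2)$.

**2. Local polynomials.** Let $N\ge1$ be an integer, $h=1/N$ and $x_l=1+lh$ for $0\le l<N$. Choose $\psi_0,\dots,\psi_{m-1}\in C_c^\infty((1/3,2/3))$ with $\int\psi_k(y)y^jdy=\mathbb 1_{j=k}$ for $0\le j,k<m$. Put $g_{l,k}(y)=\psi_k((y-x_l)/h)$ and
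$$\Pi_N\varphi(y)=\sum_{l,k}a_{l,k}\Big(\frac{y-x_l}h\Big)^k\mathbb 1_{[x_l,x_l+h)}(y),\qquad a_{l,k}=\frac1h\int g_{l,k}\varphi.$$
On each cell, $\Pi_N$ is $L_p$-bounded and reproduces polynomials of degree less than $m$. Whitney's theorem, summed over the cells (see [5]), therefore gives
$$\|\varphi-\Pi_N\varphi\|_p\le C\omega_m(\varphi,h)_p\le C\mathfrak Mh^s.\tag{3}$$

**3. Extrapolation.** The weights $\pi_j=(-1)^{j+1}\binom Kj/j$, $1\le j\le K$, satisfy
$$\sum_j\pi_jj=1,\qquad\sum_j\pi_jj^k=0\quad(2\le k\le K).\tag{4}$$
Let $n_K=\lfloor n/K\rfloor$ and $Y_{i,j}=Y_{(iK+j)\delta}-Y_{iK\delta}$. The estimator $\widehat\varphi_N$ is defined like $\Pi_N\varphi$, with $a_{l,k}$ replaced by
$$\widehat a_{l,k}=\frac1{n_K\delta h}\sum_{i=0}^{n_K-1}\sum_{j=1}^K\pi_j\,g_{l,k}(Y_{i,j}).$$
We call $N$ *admissible* if $n\ge K$, $n\delta h\ge1$ and $\delta\le h^{\alpha/(1-\tau)}$. In that case $\delta h^{-\alpha}\le h^{\alpha\tau}$.

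### 3.2 Statistical properties of $\widehat\varphi_N$

The next lemma replaces the control of $v_\Delta(\varepsilon)$. Let $\mathcal G_h$ be the set of smooth functions $G$ supported in $[1+h/4,2-h/4]$ with $h^k\|G^{(k)}\|_\infty\le1$ for $k\le2K+2$. Write $\mathbb E_i$ for the expectation given $\mathcal F_{iK\delta}$.

**Lemma 1.** *Assume (2). For $h\in(0,1]$ and $G\in\mathcal G_h$, almost surely,*
$$\Big|\mathbb E_iG(Y_{i,j})-j\delta\int G\varphi\Big|\le C\delta^2h^{-\alpha},\qquad1\le j\le K,\tag{5}$$
$$\Big|\sum_j\pi_j\mathbb E_iG(Y_{i,j})-\delta\int G\varphi\Big|\le C\big(\eta\delta^2h^{-\alpha}+(\delta h^{-\alpha})^{K+1}\big).\tag{6}$$

Define
$$S_N=(n\delta h)^{-1/2}+h^{1/p-1-\alpha/2}\sqrt{\log(2eN)/n}+\eta\delta h^{1/p-1-\alpha}.$$

**Proposition 1.** *Assume (2) and let $N$ be admissible. There is a random variable $\Xi_N\ge0$ such that, almost surely,*
$$\|\widehat\varphi_N-\Pi_N\varphi\|_p\le\Xi_N+C\big(\eta\delta h^{1/p-1-\alpha}+h^m\big).\tag{7}$$
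*It satisfies*
$$(\mathbb E\,\Xi_N^p)^{1/p}\le C\big((n\delta h)^{-1/2}+h^{1/p-1-\alpha/2}n^{-1/2}\big),\tag{8}$$
$$\mathbb P(\Xi_N>C_1yS_N)\le mN(2eN)^{-y},\qquad y\ge1.\tag{9}$$
*The constants $C$ and $C_1$ do not depend on $s$ or $q$.*

## 4 Statistical properties of $\widehat f$

From now on $\delta=\Delta\varepsilon^{-\alpha}$. Set
$$h_1=(n\delta)^{-\frac1{2s+1}},\qquad h_2=n^{-\frac1{2s+\alpha+2-2/p}},\qquad h_3=(\eta\delta)^{\frac1{s+\alpha+1-1/p}},$$
$$h_*=h_1\vee h_2\vee h_3,\qquad H(\delta)=h_*\vee\delta^{(1-\tau)/\alpha}.$$

Let $\mathcal S$ contain the numbers $2^k\varepsilon<\overline A/2$, $k\ge0$, together with $\overline A/2$ if it is finite. The intervals $\pm(r,2r)$, $r\in\mathcal S$, cover $A(\varepsilon)$ up to a null set. On $\pm(r,2r)$ define
$$\widehat f(x)=r^{-1}\bar r^{-\alpha}\,\widehat\varphi_N(|x|/r),\qquad N=\lfloor1/H(\delta_r)\rfloor.$$
If $H(\delta_r)\ge1$ or $n<K$, put $\widehat f=0$ there. Where two intervals overlap, use the smaller $r$.

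**Theorem 1.** *For all $n\ge1$, $\Delta>0$, $\varepsilon\in(0,1/2]$ and $\eta\in[0,2L]$,*
$$\sup_{\mathcal C(s,\eta)}\ell_{p,\varepsilon}(\widehat f,f)\le C\varepsilon^{1/p-1-\alpha}\big(1\wedge H(\delta)\big)^s.$$

**Theorem 2.** *Let $\delta\le1$.*

*(i) If $h_*\ge\delta^{1/\alpha}$, then $\mathcal R\ge c\,\varepsilon^{1/p-1-\alpha}(1\wedge h_*)^s$.*

*(ii) If $n\le\delta^{-k}$ for a fixed $k>0$, then $\mathcal R\ge c\,\varepsilon^{1/p-1-\alpha}\delta^{s(1+\tau)/\alpha}$, where $c$ may depend on $k$ and $\tau$.*

In particular,
$$\mathcal R\asymp\varepsilon^{1/p-1-\alpha}(1\wedge h_*)^s\qquad\text{if }\delta\le1\text{ and }h_*\ge\delta^{(1-\tau)/\alpha}.$$
Since $\tau$ is arbitrary, the two theorems also give the exponent of $\mathcal R$ whenever $n$ is polynomial in $1/\delta$. For unrestricted oscillation no condition remains.

**Corollary 1.** *If $\eta=2L$, then for all $n\ge1$, $\Delta>0$ and $\varepsilon\in(0,1/2]$,*
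$$\mathcal R\asymp\varepsilon^{1/p-1-\alpha}\Big[1\wedge\Big((T\varepsilon^{-\alpha})^{-\frac s{2s+1}}+(\Delta\varepsilon^{-\alpha})^{\frac s{s+\alpha+1-1/p}}\Big)\Big].$$

To adapt to the smoothness we use the method of Goldenshluger and Lepski [13]. On each interval, with step $\delta_r$, let $\mathcal N$ be the set of admissible powers of 2. Choose $\widehat N\in\mathcal N$ minimizing $D_N+2\kappa S_N$, where
$$D_N=\max_{N'\in\mathcal N,\ N'\ge N}\big(\|\widehat\varphi_{N'}-\widehat\varphi_N\|_p-2\kappa S_{N'}\big)_+.$$
Let $\widetilde f$ be assembled from the $\widehat\varphi_{\widehat N}$ as above, with value 0 where $\mathcal N$ is empty.

**Theorem 3.** *(i) There is $\kappa$, independent of $s$, $q$, $n$, $\Delta$, $\varepsilon$ and $\eta$, with the following property. For every $s\in(1/p,m)$ and every $q$, the estimator $\widetilde f$ satisfies the bound of Theorem 1 with $h_2$ replaced by $(\log(en)/n)^{1/(2s+\alpha+2-2/p)}$.*

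*(ii) Fix $\varepsilon$, $\eta>0$ and $1/p<s_1<s_2<m$. Let $\Delta\to0$ with $n\ge\Delta^{-k}$, for $k$ large enough. No estimator attains the minimax order on both $\mathcal C(s_1,0)$ and $\mathcal C(s_2,\eta)$.*

### 4.1 Discussion

The factor $\varepsilon^{1/p-1-\alpha}$ is the order of the $L_p$ norm of $|x|^{-1-\alpha}$ on $A(\varepsilon)$. The remaining factor is a relative error, with four sources.

1. **The number of jumps.** The term $h_1^s$ would remain under continuous observation.
2. **The edge of the set.** A jump just outside $A(\varepsilon)$ and a small jump can add up to an increment inside it. Such pairs inflate the variance and produce $h_2^s$.
3. **The variation of the characteristics.** If the small jumps react to earlier jumps, these pairs can imitate a change of $f$ exactly. This produces $h_3^s$, which does not decrease with $n$.
4. **The size of a typical increment.** In rescaled units it is $\delta^{1/\alpha}$. For $n$ polynomial in $1/\delta$, resolutions finer than this by a power of $\delta$ cannot be reached.

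Take $\varepsilon$ fixed, $T\asymp\Delta^{-a}$ and $\eta\asymp\Delta^{a'}$, with $a>0$ and $a'\ge0$. For $\eta=0$ put $a'=\infty$. Then $\mathcal R=\Delta^{s\gamma_*+o(1)}$ as $\Delta\to0$, where
$$\gamma_*=\min\Big\{\frac a{2s+1},\ \frac{a+1}{2s+\alpha+2-2/p},\ \frac{1+a'}{s+\alpha+1-1/p},\ \frac1\alpha\Big\}.$$
When $\gamma_*<1/\alpha$, we have $\mathcal R\asymp\Delta^{s\gamma_*}$. The condition $n\Delta^2\le1$ corresponds to $a\le1$. The classical rate $T^{-s/(2s+1)}$ is attainable in the following ranges.

- For $\eta=0$ and $p\le2$, it holds if $a<(2s+1)/\alpha$ and fails if $a>(2s+1)/\alpha$.
- For $\eta=0$ and $p>2$, it holds if and only if $a\le(2s+1)/(\alpha+1-2/p)$.
- For $\eta=2L$, it holds if and only if $a\le(2s+1)/(s+\alpha+1-1/p)$.

We now compare with [8, Theorem 4] at fixed $\varepsilon$ and resolution $h=2^{-J}$. If the Lévy measure charges $(\varepsilon/2,\varepsilon]$, then $v_\Delta(\varepsilon)\ge c\Delta^2$. Their bound then contains the terms $h^s$, $\Delta h^{-2}$ and $h^{1/p-5/2}n^{-1/2}$, so it is never smaller than $c\Delta^{s/(s+2)}$. For $\eta=0$ and admissible $N$, Proposition 1 removes the second term. It also reduces the third by the factor $h^{(3-\alpha)/2}$.

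### 4.2 Examples

**Cauchy process.** Here $\alpha=1$ and $\eta=0$, and (A3) holds for every $s$, uniformly in $\varepsilon$. For $p\le2$ the relative error of $\widehat f$ is at most
$$C\big((\varepsilon/T)^{s/(2s+1)}+(\Delta/\varepsilon)^{s(1-\tau)}\big).$$
It vanishes whenever $\Delta\ll\varepsilon\ll T$, even if $T$ is fixed.

**Inverse Gaussian and Gamma processes.** The first belongs to $\mathcal C(s,0)$ with $\alpha=1/2$, and the second with any $\alpha\in(0,2]$. In both cases $s$ is arbitrary, and $L,\mathfrak M$ do not depend on $\varepsilon$.

**Stochastic volatility.** Add $\int_0^tb_udu+\int_0^t\sqrt{c_u}\,dW_u$ to any of these processes, with $b,c$ bounded and predictable. Theorem 1 applies with $\alpha=2$ and $\eta=2L$. If the paths of $b$ and $c$ are uniformly Hölder of order $a'$, one may take $\eta=C\Delta^{a'}$. The lower bounds concern the whole class, and we do not claim them for this submodel.

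#### 4.2.1 Conclusion

Theorems 1–3 address both questions left open in [8], within the classes $\mathcal C(s,\eta)$. Two points are not settled here. When $h_*$ is close to or below $\delta^{1/\alpha}$, our bounds differ by an arbitrarily small power of $\delta$, and the lower bound below $\delta^{1/\alpha}$ requires polynomial $n$. We also do not know whether the logarithm in Theorem 3 is necessary.

## 5 Proofs

Fix a smooth function $\chi$ with $\mathbb 1_{[1/3,2/3]}\le\chi\le\mathbb 1_{[1/4,3/4]}$.

### 5.1 Proof of Proposition 1

Here $\delta$ is the step in (2). Fix $k<m$ and put
$$\zeta_{i,l}=\sum_j\pi_jg_{l,k}(Y_{i,j}),\qquad d_{i,l}=\mathbb E_i\zeta_{i,l}-\delta\int g_{l,k}\varphi,\qquad M_l=\sum_i(\zeta_{i,l}-\mathbb E_i\zeta_{i,l}).$$
Then $\widehat a_{l,k}-a_{l,k}=(n_K\delta h)^{-1}(M_l+\sum_id_{i,l})$. Moreover
$$\|\widehat\varphi_N-\Pi_N\varphi\|_p\le h^{1/p}\sum_k\|\widehat a_{\cdot,k}-a_{\cdot,k}\|_{\ell_p}.$$
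Let $\Xi_N$ be the sum over $k$ of $(n_K\delta h)^{-1}h^{1/p}\|M\|_{\ell_p}$.

**Control of the bias.** The $g_{l,k}$ have disjoint supports. Hence $c\sum_l\sigma_lg_{l,k}\in\mathcal G_h$ for every $\sigma\in\{0,\pm1\}^N$. Applying (6) to these finitely many functions gives
$$\|d_{i,\cdot}\|_{\ell_p}\le\sum_l|d_{i,l}|\le C\big(\eta\delta^2h^{-\alpha}+(\delta h^{-\alpha})^{K+1}\big).$$
Multiply by $h^{1/p}/(\delta h)$. The second term becomes at most $C(\delta h^{-\alpha})^Kh^{-\alpha-1}\le Ch^{K\alpha\tau-\alpha-1}\le Ch^m$. This proves (7).

**Control of the martingales.** Let $J_l=x_l+h[1/3,2/3]$. For a set $S$ of cells, apply (5) to $c\sum_{l\in S}\chi((\cdot-x_l)/h)$. Almost surely, for all $S$,
$$\sum_{l\in S}\mathbb E_i\mathbb 1_{J_l}(Y_{i,j})\le C\big(\delta h|S|+\delta^2h^{-\alpha}\big).\tag{10}$$
Put $v=n\delta h\ge1$ and $w=n\delta^2h^{-\alpha}$. Let $V_l$ be the predictable quadratic variation of $M_l$. Since $|g_{l,k}|\le C\mathbb 1_{J_l}$, (10) gives $\sum_{l\in S}V_l\le C(v|S|+w)$. Choosing $S=\{l:V_l>Cv\}$ yields
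$$\sum_l(V_l-Cv)_+\le Cw.$$

Let $p\ge2$. The increments of $M_l$ are bounded, so the Burkholder–Rosenthal inequality [2] gives $\mathbb E|M_l|^p\le C\,\mathbb E(V_l^{p/2}+V_l)$. As $v\ge1$ and $p/2\ge1$,
$$\mathbb E\|M\|_{\ell_p}^p\le C(Nv^{p/2}+w^{p/2}).$$
Multiplying by the $p$-th power of $(n_K\delta h)^{-1}h^{1/p}$ proves (8).

For $p<2$ use $h^{1/p}\|M\|_{\ell_p}\le h^{1/2}\|M\|_{\ell_2}$ and $w\le vN$. The same inequality between norms reduces (9) to the following lemma, with a union bound over $k$.

**Lemma 2.** *Let $p\ge2$ and $y\ge1$. With probability at least $1-N(2eN)^{-y}$,*
$$\|M\|_{\ell_p}\le Cy\big(\sqrt v\,N^{1/p}+\mathbb 1_{p>2}\sqrt{w\log(2eN)}\big).$$

This completes the proof. □

### 5.2 Proof of Theorem 1

Fix $r\in\mathcal S$ and write $H=H(\delta_r)$. Let $\widehat\varphi$ be the estimator used at this scale.

If $H\ge1$ or $n<K$, then $1\wedge H\ge c$, and the error of $\widehat\varphi=0$ is at most $\mathfrak M$. Otherwise $h\in[H,2H]$ and $N$ is admissible. By the definition of $H$, every term in (3), (7) and (8) is then at most $CH^s$. In all cases
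$$(\mathbb E\|\widehat\varphi-f_{\pm r}\|_p^p)^{1/p}\le C(1\wedge H(\delta_r))^s.\tag{11}$$

We have $\delta_r=\delta(\varepsilon/\bar r)^\alpha\le\delta$, and only $h_1$ increases when $\delta$ decreases. Hence $(1\wedge H(\delta_r))^s\le(\bar r/\varepsilon)^{\alpha/2}(1\wedge H(\delta))^s$. A change of variables and the triangle inequality give
$$\ell_{p,\varepsilon}(\widehat f,f)\le C(1\wedge H(\delta))^s\,\varepsilon^{-\alpha/2}\sum_{r\in\mathcal S}r^{1/p-1}\bar r^{-\alpha/2}.$$
The terms with $r\le1$ add up to at most $C\varepsilon^{1/p-1-\alpha/2}$. The others have a bounded sum, because $p>1$ or $\overline A<\infty$. □

### 5.3 Proof of Theorem 2

**Preliminary.** We construct processes $Y$ observed at step $\delta$, with zero drift and symmetric jump kernels that have a deterministic density $\varphi$ on $\{|y|>1\}$. Put
$$|\theta|_\alpha=\sup_{\rho>0}\rho^\alpha\Lambda_\theta(\rho),\qquad\|\varphi\|_*=\sup_{\rho\ge1}\big(\|\varphi_\rho\|_\infty+\|\varphi_\rho\|_{B^s_{p,q}}\big),$$
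where $\varphi_\rho(y)=\rho^{1+\alpha}\varphi(\rho y)$ on $(1,2)$. If
$$|\theta_t|_\alpha\le L,\qquad|\theta_t-\theta_u|_\alpha\le\eta,\qquad\|\varphi\|_*\le\mathfrak M,\tag{12}$$
then $X_t=\varepsilon Y_{t\varepsilon^{-\alpha}}$ belongs to $\mathcal C(s,\eta)$. Distances in $L_p(1,2)$ become distances in $L_p(\varepsilon,2\varepsilon)$, multiplied by $\varepsilon^{1/p-1-\alpha}$. It therefore suffices to bound from below the risk for $\varphi$ in $L_p(1,2)$.

Two facts are used to check (12).

- A symmetric probability law with second moment at most $R^2$, viewed as a Lévy measure, has $|\cdot|_\alpha\le R^\alpha$. Indeed $\Lambda(\rho)\le1\wedge(R/\rho)^2$.
- Let $g$ be smooth on $[1,\infty)$ and zero beyond 2, with $|g^{(k)}|\le h^{-k}$ for $k\le m$. Then $\|g\|_*\le Ch^{-s}$. If its support has length at most $Ch$, then $\|g\|_*\le Ch^{1/p-s}$. Both bounds follow from $\omega_m(g,t)_p\le C\min(\|g\|_p,t^m\|g^{(m)}\|_p)$ and $s>1/p$.

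The probability density $\beta(y)=\frac32(1+|y|)^{-4}$ has a finite variance and $\|\beta\|_*<\infty$.

Let $\mathsf a$ be a smooth probability density supported in $[-1,0]$. Let $\mathsf b$ be a smooth even probability density supported in $[-2,2]$ and positive on $(-2,2)$. For $h\le1/4$ define
$$\mathsf A(y)=\frac1{2h}\mathsf a\Big(\frac{|y|-1}h\Big),\qquad\mathsf B(y)=\frac1h\mathsf b\Big(\frac yh\Big),\qquad\mathsf D=\mathsf A*\mathsf B=\frac1{2h}(\mathsf a*\mathsf b)\Big(\frac{|\cdot|-1}h\Big).$$
The densities $\mathsf A$ and $\mathsf B$ vanish on $\{|y|>1\}$, but $\mathsf D$ does not. With $\gamma=\lambda'h^{s+1-1/p}$,
$$|\mathsf A|_\alpha+|\mathsf D|_\alpha+h^{-\alpha}|\mathsf B|_\alpha\le C,\qquad\|\gamma\mathsf D\|_*\le C\lambda',\qquad\|\gamma\mathsf D\|_{L_p(1,2)}=c\lambda'h^s.\tag{13}$$

In each construction we first fix a small $\lambda\in(0,1]$ and then a sufficiently small $\lambda'\in(0,\lambda]$. By the facts above, all the Lévy processes below then satisfy (12) with $\eta=0$ and with $L/2$ in place of $L$. We use Assouad's lemma and Le Cam's two-point method as in [22, Chapter 2].

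For part (i) we distinguish three cases.

**The case $h_*=h_1$.** Take $N=\lceil1/h_1\rceil$ and $h=1/N$, so that $h\asymp1\wedge h_1$. Consider compound Poisson processes with Lévy densities
$$\varphi_\sigma(y)=\lambda\beta(y)+\lambda'h^s\sum_l\sigma_l\,\chi\Big(\frac{|y|-x_l}h\Big),\qquad\sigma\in\{0,1\}^N.$$
Let $\sigma,\sigma'$ differ in one coordinate. Even under continuous observation of $[0,n\delta]$, the squared Hellinger distance is at most
$$n\delta\int(\sqrt{\varphi_\sigma}-\sqrt{\varphi_{\sigma'}})^2\le C\lambda'^2\lambda^{-1}n\delta h^{2s+1}\le1/4.$$
Assouad's lemma bounds the $p$-th power of the risk from below by $cNh^{sp+1}=ch^{sp}$.

**The case $h_*=h_2$.** Take $h=h_2/4$, so that $\delta h^{-\alpha}\le16$. Consider compound Poisson processes with Lévy densities
$$\lambda\mathsf A+\lambda h^{-\alpha}\mathsf B\qquad\text{and}\qquad\lambda\mathsf A+\lambda h^{-\alpha}\mathsf B+\gamma\mathsf D.$$
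Let $N_A,N_B,N_D$ be independent Poisson variables with means $\mu_A=\lambda\delta$, $\mu_B=\lambda\delta h^{-\alpha}$ and $\mu_D=\gamma\delta$.

Since $\mathsf D=\mathsf A*\mathsf B$, the two increments are obtained from $(N_A,N_B)$ and from $(N_A+N_D,N_B+N_D)$ by the same randomization. The event $N_D\ge2$ has probability at most $\mu_D^2$. The rest of the second law has density $e^{-\mu_D}(1+\mu_DN_AN_B/(\mu_A\mu_B))$ with respect to the first.

The squared Hellinger distance for one increment is therefore at most
$$\mu_D^2+\mathbb E\Big(e^{-\mu_D}\Big(1+\frac{\mu_DN_AN_B}{\mu_A\mu_B}\Big)-1\Big)^2\le\frac{C\mu_D^2}{\mu_A\mu_B}=\frac{C\gamma^2h^\alpha}{\lambda^2}\le\frac{C\lambda'^2}{\lambda^2n}.$$
Here we used $\mathbb EN_A^2=\mu_A(1+\mu_A)$, the same identity for $N_B$, and $\mu_A,\mu_B\le16$. For small $\lambda'$, the two samples are within total variation $1/2$. By (13), the risk is at least $ch^s$.

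**The case $h_*=h_3$.** We use only $\delta\le1$ and $h_3\ge\delta^{1/\alpha}$. Take $h=(1\wedge h_3)/4$. Then
$$\delta\le(4h)^\alpha,\qquad\gamma\le\lambda'\eta\delta h^{-\alpha}\le16\lambda'\eta.\tag{14}$$
Let $Y^1$ be compound Poisson with Lévy density $\lambda(\mathsf A+\beta)+\gamma\mathsf D$. We construct $Y^0$ with density $\lambda\beta$ on $\{|y|>1\}$ and the same law on the sampling grid.

For $0\le t\le\delta$, let $Q_t$ be the compound Poisson law with Lévy measure
$$\nu_t=\lambda t(\mathsf A+\beta)+\gamma t^2\delta^{-1}\mathsf D.$$
Thus $Q_\delta$ is the law of $Y^1_\delta$.

**Lemma 3.** *For $0<t\le\delta$, we have $\lambda t\,\mathsf A*Q_t\le CQ_t$ as measures, with $C$ independent of $\lambda$ and $\lambda'$.*

Put $\mu_t=2\gamma t/\delta$. By Lemma 3 there is a jointly measurable function $a_t(z)$ with
$$a_tQ_t=\mu_t\,\mathsf A*Q_t,\qquad0\le a_t\le C\gamma/(\lambda\delta).$$
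One can take $\mu_t$ times the ratio of the Lebesgue densities, truncated at this bound, with $a_t(0)=0$.

On $[0,\delta]$, let $Y^0$ be the pure jump Markov process started at 0 whose jump kernel, at time $t$ and in state $z$, is
$$\lambda(\mathsf A+\beta)+\mu_t\mathsf A+a_t(z)\mathsf B.$$
Its jump rates are bounded, so it exists. Its marginal laws are the unique finite-measure solution of the forward equation, by Gronwall's lemma in total variation norm.

Let $I$ be the Dirac mass at 0. Since $\mathsf D-I=(\mathsf A-I)+(\mathsf B-I)*\mathsf A$,
$$\begin{aligned}\partial_tQ_t&=\lambda(\mathsf A+\beta-2I)*Q_t+\mu_t(\mathsf D-I)*Q_t\\&=\lambda(\mathsf A+\beta-2I)*Q_t+\mu_t(\mathsf A-I)*Q_t+(\mathsf B-I)*(a_tQ_t).\end{aligned}$$
The last line is that forward equation. Hence $Y^0_\delta$ has law $Q_\delta$. Extend $Y^0$ by concatenating independent copies on successive intervals of length $\delta$. Then $Y^0$ and $Y^1$ have the same law on the whole grid.

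The compensator of $Y^0$ is the displayed kernel, evaluated at the time elapsed and the left limit of the displacement since the last grid point. It is predictable and symmetric, and it equals $\lambda\beta$ on $\{|y|>1\}$. By (13) and (14), its variable part satisfies
$$|\mu_t\mathsf A+a_t(z)\mathsf B|_\alpha\le C\gamma+C\gamma h^\alpha/(\lambda\delta)\le C\lambda'\eta/\lambda\le\eta/4.$$
As $\eta\le2L$, (12) holds. The two densities are at distance $c\lambda'h^s$ in $L_p(1,2)$. This proves (i).

**Proof of (ii).** Take $h=\delta^{(1+\tau)/\alpha}/4$ and an even integer $j\ge\alpha k/\tau$, $j\ge2$. Put
$$G(y)=\lambda'h^{s-1/p+j}\chi\Big(\frac{|y|-1}h\Big),\qquad g=G^{(j)}.$$
Then $g$ is even, $\int g=0$ and $\|g\|_{L_p(1,2)}=c\lambda'h^s$. For small $\lambda'$ we also have $\lambda\beta+g\ge0$.

Consider the compound Poisson processes with Lévy densities $\lambda\beta$ and $\lambda\beta+g$. Add to each an independent symmetric stable process with Lévy density $\lambda|y|^{-1-\alpha}$, or a Brownian motion with variance $\lambda$ if $\alpha=2$. This component has $|\cdot|_\alpha\le C\lambda$ and $\|\cdot\|_*\le C\lambda$. By self-similarity, its density $\varrho$ at time $\delta$ satisfies $\|\varrho^{(j)}\|_{L_1(\mathbb R)}\le C\delta^{-j/\alpha}$.

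Let $\widetilde Q_u$ be the compound Poisson law with Lévy measure $\delta(\lambda\beta+ug)$. The laws of the two increments differ by $\delta\int_0^1g*\varrho*\widetilde Q_u\,du$. Their total variation distance is therefore at most
$$\|G\|_{L_1(\mathbb R)}\|\varrho^{(j)}\|_{L_1(\mathbb R)}\le C\lambda'\delta^{j\tau/\alpha}\le C\lambda'/n.$$
For small $\lambda'$, the two-point method gives a risk of at least $ch^s$. □

### 5.4 Proof of Corollary 1

Choose $\tau$ so that $(1-\tau)/\alpha=1/(s+\alpha+1-1/p)$. Then $\delta^{(1-\tau)/\alpha}\asymp h_3$. If $h_1\vee h_3\le1$, the identity
$$\frac1n=\frac{h_1^{2s+1}h_3^{s+\alpha+1-1/p}}{2L}$$
shows that $h_2\le C(h_1\vee h_3)$. Theorem 1 gives the upper bound.

Let $\delta_0=1\wedge(2L)^{\alpha/(s+1-1/p)}$. For $\delta\le\delta_0$ we have $h_3\ge\delta^{1/\alpha}$, and Theorem 2(i) applies. For $\delta>\delta_0$, subdivide the grid so that the new value of $\delta$ lies in $(\delta_0/2,\delta_0]$. The class is unchanged and the data are more informative. Hence $\mathcal R\ge c\,\varepsilon^{1/p-1-\alpha}$. □

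### 5.5 Proof of Theorem 3

**(i)** Work on one interval, with $\varphi=f_{\pm r}$, and suppose $\mathcal N\ne\emptyset$. Then $1\in\mathcal N$ and $\delta_r\le1$. The sequence $S_N$ increases, and $S_N\le CN^{2+\alpha}S_1$.

Put $y_0=p(2+\alpha)+2$ and $U=\max_{N\in\mathcal N}(\Xi_N-C_1y_0S_N)_+$. Integrating (9) and summing over powers of 2,
$$\mathbb EU^p\le C\sum_{N\in\mathcal N}S_N^pN^{1-y_0}\le CS_1^p.$$
Let $\kappa=C_1y_0+C$, where $C$ is the constant in (7). By (3) and (7), for all $N\in\mathcal N$,
$$\|\widehat\varphi_N-\varphi\|_p\le C_0N^{-s}+\kappa S_N+U.$$
Consequently $D_N\le2C_0N^{-s}+2U$.

Whether $\widehat N\ge N$ or $\widehat N<N$, the definition of $D$ gives
$$\|\widehat\varphi_{\widehat N}-\widehat\varphi_N\|_p\le(D_N+2\kappa S_N)+(D_{\widehat N}+2\kappa S_{\widehat N})\le2(D_N+2\kappa S_N).$$
Thus $\|\widehat\varphi_{\widehat N}-\varphi\|_p\le5(C_0N^{-s}+\kappa S_N+U)$, and
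$$(\mathbb E\|\widehat\varphi_{\widehat N}-\varphi\|_p^p)^{1/p}\le C\min_{N\in\mathcal N}(N^{-s}+S_N).$$

Let $H'$ be $H(\delta_r)$ with the modified $h_2$. If $H'<1$, take the power of 2 in $(1/(2H'),1/H']$. It is admissible and at most $n$, so $N^{-s}+S_N\le CH'^s$. If $H'\ge1$, take $N=1$ and use $S_1\le C$.

Finally, if $\mathcal N$ is empty, then $n<K$ or $H'\ge1$, and the error is at most $\mathfrak M$. So (11) holds with $H'$ in all cases. We sum over the intervals as in Section 5.2.

**(ii)** For small $\Delta$, apply the construction for $h_3$ in Section 5.3 with $s=s_1$. The process $Y^1$ gives an element of $\mathcal C(s_1,0)$. For small $\lambda$, the process $Y^0$ gives an element of $\mathcal C(s_2,\eta)$, since its density $\lambda\beta$ is smooth on $\{|y|>1\}$.

The two samples have the same law. For any estimator, the sum of its maximal risks on the two classes is therefore at least $c\Delta^{s_1/(s_1+\alpha+1-1/p)}$.

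For $k$ large and $\tau$ small, Theorem 1 bounds the two minimax risks by $C\Delta^{s_1(1-\tau)/\alpha}$ and $C\Delta^{s_2/(s_2+\alpha+1-1/p)}$. Both are of smaller order. □

## 6 Appendix

### 6.1 Proof of Lemma 1

By a time shift we may take $i=0$. For $G\in C_b^2$, Dynkin's formula reads
$$\mathbb E_0G(Y_t)-G(0)=\int_0^t\mathbb E_0\mathcal A^{\theta_u}G(Y_u)\,du.$$
Apply it to a smooth function with values in $[0,1]$ that vanishes at 0 and equals 1 outside $(-\rho,\rho)$. With (1), this gives
$$\mathbb E_0\mathbb 1_{|Y_t|\ge\rho}\le Ct\rho^{-\alpha},\qquad0<\rho\le1.$$

On an extension of the space, let $Z$ be, conditionally on $\mathcal F_0$, a Lévy process with triplet $\theta_0$ that is independent of $(Y,\theta)$. It obeys the same tail bound. Set
$$W(z)=\mathbb 1_{|z|\ge h/4}+h^{-\alpha}\mathbb 1_{|z|>1/2}.$$
Then
$$\mathbb E_0W(Y_u+Z_{u'})\le C\delta h^{-\alpha},\qquad0\le u,u'\le K\delta.\tag{15}$$

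Let $\theta$ be a triplet or a difference of triplets whose jump measure has density $g$ on $(1,2)$. We claim that, for $G\in\mathcal G_h$,
$$\Big|\mathcal A^\theta G(z)-\int_1^2G(z+y)g(y)dy\Big|\le C\|\theta\|_\alpha W(z).\tag{16}$$
For $|z|\le1/2$, the function $G$ vanishes near $z$, so the left side equals $|\int_{y\notin(1,2)}G(z+y)F(dy)|$. This is at most $|F|(|y|\ge1/2)\le4\|\theta\|_\alpha$, and it vanishes if $|z|<h/4$. For $|z|>1/2$, use (1) with $r=h$ and $|F|(|y|\ge1)\le\|\theta\|_\alpha$.

**Proof of (5).** Let $\Gamma(z)=\int_1^2G(z+y)\varphi(y)dy$ and $t\le K\delta$. Dynkin's formula, (15) and (16) give
$$\Big|\mathbb E_0G(Y_t)-\int_0^t\mathbb E_0\Gamma(Y_u)du\Big|\le C\delta^2h^{-\alpha}.$$
Since $h^k\|\Gamma^{(k)}\|_\infty\le\mathfrak M$ for $k\le2$, Dynkin's formula and (1) also give $|\mathbb E_0\Gamma(Y_u)-\Gamma(0)|\le C\delta h^{-\alpha}$. As $\Gamma(0)=\int G\varphi$, (5) follows.

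**Proof of (6).** Let $P_tG(z)=\mathbb E_0G(z+Z_t)$. This function is $\mathcal F_0$-measurable, with deterministic bounds on its derivatives. The generators commute with translations, so Itô's formula for $u\mapsto P_{t-u}G(Y_u)$ yields
$$\mathbb E_0G(Y_t)-P_tG(0)=\int_0^t\mathbb E_0\big[\mathcal A^{\theta_u-\theta_0}G(Y_u+Z_{t-u})\big]du.$$
For $u\le K\delta$ we have $\|\theta_u-\theta_0\|_\alpha\le2K\eta$, and the jump measure of $\theta_u-\theta_0$ vanishes on $(1,2)$. By (15) and (16), the right side is at most $C\eta\delta^2h^{-\alpha}$ in absolute value.

Write $\mathcal A=\mathcal A^{\theta_0}$. It commutes with differentiation, so iterating (1) gives $\|\mathcal A^{K+1}G\|_\infty\le Ch^{-\alpha(K+1)}$. Taylor's formula in $t$ gives
$$\Big|P_tG(0)-\sum_{k=0}^K\frac{t^k}{k!}\mathcal A^kG(0)\Big|\le C(th^{-\alpha})^{K+1}.$$
Now $G(0)=0$ and $\mathcal AG(0)=\int G\varphi$. Taking $t=j\delta$ and using (4) proves (6). □

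### 6.2 Proof of Lemma 2

We use Freedman's inequality [12] in the following form. A martingale with increments bounded by a constant, and predictable quadratic variation at most $V$, exceeds $C(\sqrt{Vx}+x)$ with probability at most $e^{-x}$.

Let $\sigma\in\{0,\pm1\}^N$ have $d$ nonzero entries. The martingale $\sum_l\sigma_lM_l$ has increments bounded by $C$, because the $g_{l,k}$ have disjoint supports. By (10), its predictable quadratic variation is at most $C(vd+w)$.

There are at most $e^{du_d}$ such vectors, where $u_d=\log(2eN/d)$. Put $t=y\log(2eN)\ge u_d$, take $x=du_d+t$, and use a union bound over $\sigma$ and $d$.

Let $M_{(d)}$ be the $d$-th largest of the $|M_l|$. With probability at least $1-Ne^{-t}$, for all $d$,
$$dM_{(d)}\le C\Big(\sqrt{(vd+w)(du_d+t)}+du_d+t\Big).$$
Dividing by $d$,
$$M_{(d)}\le C\Big(\sqrt{vu_d}+\sqrt{(v+w)t/d}+u_d+t/d\Big).$$

We have $\sum_du_d^p\le CN$. The sum $\sum_dd^{-p/2}$ is bounded for $p>2$ and is at most $\log(2eN)$ for $p=2$. Since $v\ge1$ and $\log(2eN)\le CN^{1/p}$, all terms not involving $w$ contribute at most $Cy\sqrt vN^{1/p}$ to $\|M\|_{\ell_p}$.

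The term involving $w$ contributes at most $C\sqrt{wt}$ if $p>2$. If $p=2$, it contributes at most $C\sqrt{yw}\log(2eN)$. This is at most $Cy\sqrt{vN}$, because $w=vN\delta h^{-\alpha}\le vN^{1-\alpha\tau}$. □

### 6.3 Proof of Lemma 3

Let $x=\lambda t$ and $j=\lceil1/\alpha\rceil$. Write
$$Q_t=e^{-x}\sum_{i\ge0}\frac{x^i}{i!}\mathsf A^{*i}*Q',$$
where $Q'$ is the law of the sum of the remaining jumps. Since $i/i!\le1/(i-j-1)!$ for $i>j$,
$$x\,\mathsf A*Q_t=e^{-x}\sum_{i\ge0}i\frac{x^i}{i!}\mathsf A^{*i}*Q'\le jQ_t+x^{j+1}\mathsf A^{*(j+1)}*Q_t.$$

The density $\mathsf A^{*(j+1)}$ is bounded by $C/h$ and supported in $[-j-1,j+1]$. It is therefore at most $Ch^{-1}\beta$. By (14), $x^j\le\delta^{1/\alpha}\le4h$. The last term above is thus at most $Cx\,\beta*Q_t$.

Each of $\beta*\beta$, $\beta*\mathsf A$ and $\beta*\mathsf D$ is at most $C\beta$. Hence $\beta*\nu_t\le C\beta$, and the exponential series gives $\beta*Q_t\le e^C\beta$.

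Finally, $\nu_t$ has mass at most 3. The one-jump term of the series gives $Q_t\ge e^{-3}x\beta$. Therefore $x\,\beta*Q_t\le CQ_t$, which proves the lemma. □
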